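\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\LV}{\textbf{LV}}
\newcommand{\UV}{\textbf{UV}}
\newcommand{\EV}{\textbf{EV}}
\newcommand{\IM}{\textbf{IM}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FPNP}{FP^{NP}}
\newcommand{\FPlog}{FP^{NP[\log n]}}

\begin{document}

\title{A Complexity Dichotomy for the Probabilistic Inconsistency Measure under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we sharpen the data complexity classification of database inconsistency measures given by Parisi and Grant. Our main result is a dichotomy for the probabilistic measure $\I_\eta$, which holds for every fixed set of functional dependencies over infinite attribute domains. Either $\I_\eta$ is computable in polynomial time, or computing it is $\FPNP$-complete under metric reductions and testing its exact value is $D^p$-complete. A simple test on the dependencies tells which case applies. The same two completeness results follow for the fractional chromatic number of graphs of maximum degree six.

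We also show that the same test separates the polynomial from the $NP$-hard cases of the hitting set measure. Finally, for suitable fixed sets of denial constraints, we give matching upper and lower bounds for that measure and for the measure that counts maximal consistent subsets.
\end{abstract}

\section{Introduction}

An inconsistency measure expresses by a number how badly a body of information conflicts with itself. Such measures were developed mainly for propositional knowledge bases, where their complexity was charted by Thimm and Wallner~\cite{TW19}. More recently they have been applied to databases that violate integrity constraints~\cite{Ber19,LKT21}.

Parisi and Grant~\cite{PG19} adapted ten measures to relational databases with denial constraints, and later extended their study to indefinite databases~\cite{PG23}. They examined the data complexity of deciding whether a given number is a lower bound (\LV), an upper bound (\UV), or the exact value (\EV) of a measure, and of computing the measure (\IM). Their complexity theorem~\cite[Theorem~3]{PG19} leaves three measures unsettled. For $\I_\eta$, the database version of Knight's probabilistic measure~\cite{Kni02}, \LV\ is $coNP$-complete and \UV\ is $NP$-complete, but \EV\ and \IM\ are only placed in $D^p$ and $\FPNP$. The hitting set measure $\I_{hs}$ is not classified. For the counting measure $\I_A$, the three decision problems have upper bounds only.

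Moreover, a hardness result for some set of constraints does not say which sets are hard. For functional dependencies (FDs), dichotomies are known for counting repairs~\cite{LK17} and for finding a largest repair~\cite{LKR20}. We know of none for $\I_\eta$ or $\I_{hs}$. Under FDs, $\I_\eta$ is a function of the fractional chromatic number of the conflict graph. This number is $NP$-hard to compute~\cite{GLS81} and can have an exponentially large denominator~\cite{Fis95,XZ26}. We are not aware of an earlier proof of its $\FPNP$-hardness, even for unrestricted graphs.

\vspace*{1mm}
\noindent
\textbf{Contribution.}
The constraints are fixed and the attribute domains are infinite throughout. Our results, collected in Theorem~\ref{th:main} and Table~\ref{tab:summary}, are the following.
\begin{itemize}
\item
If a set of FDs is \emph{simplifiable} (Definition~\ref{def:simp}), then $\I_\eta$ and $\I_{hs}$ are computable in polynomial time and determine each other. The criterion is the one that Livshits, Kimelfeld and Roy~\cite{LKR20} found for largest repairs.
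\item
For \emph{every} other set of FDs, for instance $\{A\to B,\ B\to C\}$, computing $\I_\eta$ is $\FPNP$-complete under metric reductions (Section~\ref{sec:value}). For every such set, \EV\ is $D^p$-complete, \LV\ is $coNP$-complete, and \UV\ is $NP$-complete (Section~\ref{sec:exact}).
\item
Under every non-simplifiable set of FDs, \LV\ and \UV\ are also $coNP$-complete and $NP$-complete for $\I_{hs}$. Two short reductions, each for one fixed set of constraints, settle the remaining entries for $\I_{hs}$ and $\I_A$ under denial constraints (Section~\ref{sec:all}).
\item
As a consequence, computing the fractional chromatic number of a graph, or Knight's measure of a propositional knowledge base, is $\FPNP$-complete, and testing the exact value is $D^p$-complete (Corollary~\ref{cor:graphs}).
\end{itemize}

\section{Preliminaries}

Section~\ref{sec:review} recalls the measures and problems of~\cite{PG19}. Section~\ref{sec:notation} restates them in terms of graphs.

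\subsection{Review of Inconsistency Measures for Databases}\label{sec:review}

A database scheme and a finite set of denial constraints are fixed. A denial constraint forbids the joint presence of tuples that match a given pattern of atoms and comparisons, so every subset of a consistent database is consistent. A database $D$ is a finite nonempty set of tuples. We take every attribute domain to contain the natural numbers, which lets us encode names and lists as values. A tuple is \emph{contradictory} if it is inconsistent on its own.

In~\cite{PG19}, $\I_\eta$ and $\I_{hs}$ are defined through the truth assignments to tuples that satisfy all constraints. These assignments are the consistent subsets of $D$, so the definitions read as follows.

\begin{definition}[Measures $\I_\eta$, $\I_{hs}$, $\I_A$]
\begin{itemize}
\item $\I_\eta(D)=1-\eta$, where $\eta$ is the largest number such that some random consistent subset of $D$ contains each tuple with probability at least $\eta$.
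\item $\I_{hs}(D)$ is one less than the least number of consistent subsets that cover $D$, and is $\infty$ if there is no such cover.
\item $\I_A(D)$ is the number of maximal consistent subsets of $D$, plus the number of contradictory tuples, minus one.
\end{itemize}
\end{definition}

\begin{definition}[Problems \LV, \UV, \EV, \IM]
Let $\I$ be a measure. On input $D$ and a rational $q$ written in binary, \LV\ asks whether $\I(D)\ge q$, \UV\ whether $\I(D)\le q$, and \EV\ whether $\I(D)=q$. On input $D$, \IM\ asks for the exact value $\I(D)$.
\end{definition}

$D^p$ consists of the intersections of an $NP$ language with a $coNP$ language. $\FPNP$ is the class of functions computable in polynomial time with an $NP$ oracle, and $\FPlog$ allows $O(\log n)$ queries. $PP$ (written $CP$ in~\cite{PG19}) and $C_=P$ consist of the problems of deciding whether a $\#P$ function is at least, respectively equal to, a polynomial-time computable number. For decision problems we use many-one reductions. For $\FPNP$ and $\FPlog$ we use \emph{metric reductions}~\cite{Kre88}, which run in polynomial time and make a single call to the target function.

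The upper bounds for $\I_\eta$ are stated in~\cite{PG19}; we recall why they hold. The number $\eta$ is the optimum of a linear program. A basic optimal solution has polynomial bit size and gives positive probability to at most $|D|+1$ subsets. Hence both $\eta\ge q$ and $\eta>q$ are $NP$ conditions. So \UV\ is in $NP$, \LV\ is in $coNP$, and \EV\ is in $D^p$. Binary search followed by continued fraction rounding puts \IM\ in $\FPNP$.

\subsection{Notation for Dependencies and Graphs}\label{sec:notation}

An FD $X\to A$ over a relation scheme with attribute set $U$ requires tuples that agree on $X\subseteq U$ to agree on $A\in U$. A set $W\subseteq U$ is \emph{closed} if $X\subseteq W$ implies $A\in W$ for every given FD $X\to A$. The \emph{closure} of a set is its least closed superset. Two tuples of a relation \emph{conflict}, that is, violate an FD, iff the set of attributes on which they agree is not closed. The \emph{conflict graph} $G_D$ has vertex set $D$ and joins conflicting tuples. Under FDs, its independent sets are the consistent subsets of $D$.

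\begin{definition}[Distribution, Overlap]
For $\eta>0$, an \textbf{$\eta$-distribution} of a graph $G$ is a random independent set $J$ with $\Pr[v\in J]=\eta$ for every vertex $v$. The \textbf{overlap} of two vertices $u,v$ is $\Pr[u,v\in J]/\eta$. We write $\eta(G)$ for the largest $\eta$ for which $G$ has an $\eta$-distribution.
\end{definition}

If all vertices have probability at least $\eta$, we obtain an $\eta$-distribution by discarding each vertex with a suitable probability; we call this \emph{thinning}. Thus $1/\eta(G)$ is the fractional chromatic number $\chi_f(G)$, which lies between the clique number $\omega(G)$ and the chromatic number $\chi(G)$. Under FDs,
\begin{equation}\label{eq:graph}
\I_\eta(D)=1-\eta(G_D),\qquad \I_{hs}(D)=\chi(G_D)-1 .
\end{equation}
We use three elementary facts.
\begin{description}
\item[Triangles] If $G$ has a triangle, then $\eta(G)\le\frac13$. A $(\frac13-\eps)$-distribution misses each triangle with probability exactly $3\eps$.
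\item[Scaling] For $0<\eta'\le\eta$, mixing an $\eta$-distribution with the empty set gives an $\eta'$-distribution with the same overlaps.
\item[Gluing] Let $G_1,G_2$ share exactly two vertices $u,v$. If $\eta$-distributions of $G_1$ and $G_2$ give $u,v$ the same overlap, then both are restrictions of one $\eta$-distribution of $G_1\cup G_2$. Indeed, $J\cap\{u,v\}$ has the same law on both sides, so we can draw it first and then complete each side conditionally on it.
\end{description}
All constants hidden in $O(\cdot)$ in the proofs are absolute.

\section{Conflict Graphs of Functional Dependencies}

The next definition restates, in terms of closed sets, the three simplification rules of~\cite{LKR20} (common left-hand side, consensus, and marriage). Our proofs do not rely on the results of that paper.

\begin{definition}[Simplifiable Set of FDs]\label{def:simp}
For $Z\subseteq U$, let $\Min(Z)$ be the family of minimal non-closed supersets of $Z$. The set $Z$ is \textbf{simplifiable} if
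\begin{itemize}
\item $\Min(Z)$ is empty, or
\item $\Min(Z)$ has one or two members, they have the same closure $Z'$, and $Z'$ is simplifiable.
\end{itemize}
A set of FDs is simplifiable if $\varnothing$ is simplifiable in every relation scheme.
\end{definition}

The recursion ends because $Z'$ strictly contains $Z$.

\begin{example}
Take the scheme $R(A,B,C)$. For $\{A\to B,\ B\to A,\ B\to C\}$, the members of $\Min(\varnothing)$ are $\{A\}$ and $\{B\}$. Both have closure $U$, so this set is simplifiable. Without $B\to A$ the two closures differ, and the set is not simplifiable. Neither is $\{AB\to C,\ AC\to B,\ BC\to A\}$, for which $\Min(\varnothing)$ has three members.
\end{example}

\begin{proposition}\label{prop:easy}
Under a simplifiable set of FDs, $\omega(G_D)=\chi_f(G_D)=\chi(G_D)$, and this number is computable in polynomial time. In particular, $\I_\eta(D)=1-1/(\I_{hs}(D)+1)$.
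\end{proposition}

\begin{proof}
Tuples of different relations do not conflict, so we consider one relation. We show by downward induction on $Z$ that, if $Z$ is simplifiable and all tuples agree on $Z$, then $\omega=\chi$ and this number is computable in polynomial time. If $\Min(Z)$ is empty, there are no conflicts.

Otherwise let $\Min(Z)=\{X_1,X_2\}$, possibly with $X_1=X_2$, and let $Z'$ be the common closure. Group the tuples by their value $z$ on $Z'$. By induction we can compute, for each group, the common value $k_z$ of $\omega$ and $\chi$. Tuples in different groups do not agree on all of $Z'$, so they conflict iff they agree on $X_1$ or on $X_2$.

Form a bipartite multigraph with the $X_1$-values on one side, the $X_2$-values on the other, and $k_z$ parallel edges between $z[X_1]$ and $z[X_2]$ for each group $z$. Let $d$ be its maximum degree. Maximum cliques of the groups at a vertex of degree $d$ together form a clique of size $d$. By K\H{o}nig's theorem the multigraph has a proper edge coloring with $d$ colors. Coloring each group properly with the $k_z$ colors of its edges gives a proper $d$-coloring of the conflict graph. Hence $\omega=\chi=d$. \qed
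\end{proof}

For all other sets of FDs, two kinds of graphs will be enough.

\begin{definition}[Triple Graph, Pair Graph]
The vertices of a \textbf{triple graph} are distinct triples, and two are adjacent iff they differ in exactly one coordinate. The vertices of a \textbf{pair graph} are distinct pairs $(r,c)$ of a row and a column, where each column $c$ has an index $k(c)$. Two vertices are adjacent iff they have the same column, or they have the same row and their columns have different indices.
\end{definition}

The maps in the following proof are fact-wise reductions, a technique used in~\cite{Kim12,LKR20}.

\begin{proposition}\label{prop:embed}
For every non-simplifiable set of FDs, either every triple graph or every pair graph is isomorphic to some $G_D$. The database $D$ is computable from the coordinates in polynomial time.
\end{proposition}

\begin{proof}
In some relation scheme the recursion of Definition~\ref{def:simp} reaches a set $Z$ such that $\Min(Z)$ has at least three members, or two members with different closures. Every $W$ with $Z\subseteq W\subsetneq X$ for some $X\in\Min(Z)$ is closed.

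Suppose that $X_1,X_2,X_3\in\Min(Z)$ are distinct. Map a triple $(p_1,p_2,p_3)$ to the tuple whose value on $A$ is the list of those $p_i$ for which $A\notin X_i$. If two triples differ exactly in the coordinates of $K\ne\varnothing$, their tuples agree exactly on $\bigcap_{i\in K}X_i$. This set is not $U$, and it is non-closed iff $|K|=1$.

Now suppose that $X_1,X_2\in\Min(Z)$ have different closures. By symmetry we may assume $X_2\not\subseteq Z_1$, where $Z_1$ is the closure of $X_1$. Map $(r,c)$ to the tuple with the following value on $A$.
\[
\begin{array}{c|c|c|c}
 & \ A\in X_1\ & \ A\in Z_1\setminus X_1\ & \ A\notin Z_1\ \\ \hline
A\in X_2\ & 0 & k(c) & c\\
A\notin X_2\ & r & (r,k(c)) & (r,c)
\end{array}
\]
Consider two distinct vertices. If they have the same column, their tuples agree exactly on $X_2$. If they have the same row, their tuples agree exactly on $X_1$ when the indices differ, and exactly on the closed set $Z_1$ otherwise. If both row and column differ, the tuples agree on a set between $X_1\cap X_2$ and $Z_1\cap X_2\subsetneq X_2$, which is closed. None of these sets is $U$, so the map is injective, and it preserves adjacency and non-adjacency. \qed
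\end{proof}

\subsection{Transforming Arbitrary Graphs}

Our basic gadget is the usual equality gadget for edge colorings, $K_{3,3}$ with one edge cut open, written as a line graph.

\begin{definition}[Bead]
A \textbf{bead} has two ends $s,t$ and eight inner vertices $(r,c)\in\{0,1,2\}^2\setminus\{(0,0)\}$. Inner vertices are adjacent if they share a row $r$ or a column $c$. The end $s$ is adjacent to $(1,0),(2,0)$, and the end $t$ to $(0,1),(0,2)$.
\end{definition}

A bead has three column triangles, one of which contains $s$, and three row triangles, one of which contains $t$. Its ends \emph{disagree} in a set that contains exactly one of them.

\begin{lemma}\label{lem:bead}
\begin{enumerate}
\item[(a)] An independent set in which the ends disagree misses one of the six triangles.
\item[(b)] A bead has a proper $3$-coloring in which both ends have color $0$.
\item[(c)] Let a random subset of $\{s,t\}$ contain each end with probability $\frac13-\eps$ and equal $\{s\}$ with probability $9\eps$. Then it extends to a $(\frac13-\eps)$-distribution of the bead.
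\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that all six triangles are met. The columns show that the set has two inner vertices if it contains $s$ and three otherwise. The rows show the same for $t$.

(b) Give $(r,c)$ the color $r+c \bmod 3$.

(c) Add a set of inner vertices, chosen uniformly among the largest ones that keep the whole set independent. For $r,c\ne0$, the conditional probabilities of the inner vertices are as follows.
\[
\begin{array}{c|cccc}
\text{ends present} & \{s,t\} & \varnothing & \{s\} & \{t\}\\
\text{probability} & \ \frac13-10\eps\ & \ \frac23-8\eps\ & \ 9\eps\ & \ 9\eps\ \\[2pt] \hline
(r,c) & 1/2 & 1/4 & 1/3 & 1/3\\
(0,c) & 0 & 1/2 & 1/3 & 0\\
(r,0) & 0 & 1/2 & 0 & 1/3
\end{array}
\]
Each of the last three rows has weighted sum $\frac13-\eps$. \qed
\end{proof}

A \emph{line in direction $i$} is the set of all triples with given values in the two coordinates other than $i$.

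\begin{lemma}\label{lem:place}
Let a triple graph and a list of pairs $(s,t)$ of distinct vertices be given. Suppose that for each pair, $s$ and $t$ agree in some coordinate, and lines through $s$ and through $t$ are chosen, one in each of the other two directions. If all chosen lines are distinct and each contains only one vertex, then adding a bead between $s$ and $t$ for every pair gives a triple graph.
\end{lemma}

\begin{proof}
Up to a permutation of the coordinates, $s=(x,y,z)$ and $t=(x',y',z)$, with chosen lines $(x,\cdot,z)$ and $(\cdot,y',z)$. Take values $x_1,x_2,y_1,y_2$ that are used nowhere else, and add the points of $\{x,x_1,x_2\}\times\{y',y_1,y_2\}\times\{z\}$ other than $(x,y',z)$. With $s$ and $t$ they form a bead. A line through an added point either fixes one of the four new values or is one of the two chosen lines. So it contains no vertex outside this bead. \qed
\end{proof}

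\begin{definition}[Transformation]
Let $G$ be a graph in which the edges $e_1,\dots,e_d$ at each vertex $v$ are ordered. The graph $G^*$ is obtained as follows.
\begin{itemize}
\item Replace $v$ by a \textbf{chain} with \textbf{nodes} $v_0,\dots,v_d$ and $d$ beads, where the $j$-th bead has ends $s=v_{j-1}$ and $t=v_j$.
\item In the \emph{triple version}, the \textbf{contact} of $v$ for $e_j$ is $v_j$. In the \emph{pair version}, it is a new vertex of the chain, adjacent to the two neighbors of $v_j$ in the $j$-th bead.
\item For each edge of $G$, join its two contacts.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:star}
The triple version of $G^*$ is a triple graph of maximum degree at most $5$, and the pair version is a pair graph. Both satisfy the following, where $N=|V(G^*)|$.
\begin{enumerate}
\item[(a)] For $\eta\le\frac13$, an $\eta$-distribution of $G$ yields one of $G^*$ in which each node $v_j$ is present exactly when $v$ is.
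\item[(b)] If $0\le N\eps\le\frac1{20}$, a $(\frac13-\eps)$-distribution of $G^*$ yields a $(\frac13-(3N+1)\eps)$-distribution of $G$ in which the overlap of $u,v$ is within $O(N\eps)$ of the overlap of any nodes $u_i,v_j$.
\item[(c)] $\chi(G^*)\le\max\{3,\chi(G)\}$, and $\chi(G^*)\le3$ implies $\chi(G)\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the triple version put $v_0=(v,v,v)$ and $v_j=(e_j,e_j,v)$. Two nodes differ in exactly one coordinate iff they are the contacts of an edge. Apply Lemma~\ref{lem:place} with direction $2$ at $v_{j-1}$ and direction $1$ at $v_j$. Inner vertices have degree $4$, and nodes have degree at most $5$.

For the pair version, give each row triangle its own row and each column triangle its own column, where column $c\in\{0,1,2\}$ of a bead has index $c$. Give $v_0$ a row of its own, and $v_d$ a column of its own with index $0$. Put the contact for $e_j$ in the row of $v_j$ and in a column named $e_j$, with index $0$. This produces exactly the edges of $G^*$.

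By Lemma~\ref{lem:bead}(b), a chain has a proper $3$-coloring in which all nodes and contacts have color $0$. An independent set that meets every triangle of a chain contains all or none of its nodes and contacts. For nodes this is Lemma~\ref{lem:bead}(a), and a new contact forms a triangle with the same two vertices as $v_j$. These two remarks give (c), since each class of a proper $3$-coloring meets every triangle.

For (a), take color class $0$ of the chain of $v$ when $v$ is present. Otherwise take class $1$ or class $2$, each with probability $\eta/(1-\eta)\le\frac12$, and take nothing with the remaining probability.

For (b), select $v$ when all its nodes and contacts are present. The selected set is independent in $G$. A chain has at most $N$ triangles, so $v$ is selected with probability at least $\frac13-(3N+1)\eps\ge\frac2{15}$. Thin to exactly this value. Then $v$ is selected only if $v_j$ is present, and these two events differ with probability $3N\eps$. The claim on overlaps follows. \qed
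\end{proof}

\section{Hardness of the Probabilistic Measure}

By Proposition~\ref{prop:embed} and~\eqref{eq:graph}, it suffices to prove each lower bound for $\eta(G)$ both on triple graphs and on pair graphs.

\subsection{Computing the Value}\label{sec:value}

The difficulty is that all tuples share one probability bound. Gadgets that are rigid at $\eta=\frac13$ can fail at $\eta=\frac13-\eps$, and their failures can affect the optimum as much as the quantity that we want to read from it. We therefore attach an amplifier that makes $\eps$ exponentially small. The failures in the hard part of the graph then become negligible. Those in the amplifier do not, but their effect can be computed exactly in polynomial time.

We start from the standard reduction from satisfiability to $3$-coloring (see~\cite{GJS76}). From a CNF formula $\Phi$ it builds a graph $H_\Phi$ with two adjacent vertices $\nu,\tau$ and, for each variable $x$, a vertex $x$ adjacent to $\nu$. A map $\gamma$ with $\gamma(\nu)=0$, $\gamma(\tau)=1$ and all $\gamma(x)\in\{1,2\}$ extends to a proper coloring by $\ZZ_3$ iff $\Phi$ is satisfied by making true exactly the variables of color $1$.

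\begin{definition}[Formula Graph]
Let $\Phi$ be a CNF formula in which some variables are \textbf{marked}. The graph $F(\Phi)$ is built as follows.
\begin{itemize}
\item For each vertex $w$ of $H_\Phi$ take a triangle $\{(w,i)\mid i\in\ZZ_3\}$. For all $i$, join $(w,i)$ to $(w',i)$ whenever $ww'$ is an edge of $H_\Phi$, and join $(\nu,i)$ to $(\tau,i+2)$.
\item For each marked $x$ add a copy of the Kneser graph whose vertices are the $2$-subsets of $\ZZ_3\times\{1,2\}$, with disjoint subsets adjacent. Identify $(\nu,i)$ with $\{(i,1),(i,2)\}$, and $(x,i)$ with $\{(i-1,1),(i-2,2)\}$.
\end{itemize}
For any variable $x$, the \textbf{port} $\pi_i(x)$ is the non-adjacent pair $((\nu,i),(x,i+1))$.
\end{definition}

\begin{lemma}\label{lem:formula}
Let $F(\Phi)$ have $n$ vertices.
\begin{enumerate}
\item[(a)] Let $\alpha$ be a random model of $\Phi$ in which each marked variable is true with probability $\frac12$. Then $F(\Phi)$ has a $\frac13$-distribution in which each port $\pi_i(x)$ has overlap $\Pr[\alpha(x)=1]$.
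\item[(b)] For $0\le\eps\le\frac15$, a $(\frac13-\eps)$-distribution of $F(\Phi)$ yields a random assignment $\alpha$ for which the following hold up to additive errors $O(n^3\eps)$: $\alpha$ is a model with probability $1$, each marked variable is true with probability $\frac12$, and each port $\pi_i(x)$ has overlap $\Pr[\alpha(x)=1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend $\alpha$ to a coloring of $H_\Phi$, add one uniformly random element of $\ZZ_3$ to all colors, and call the result $\gamma$. Select the vertices $(w,\gamma(w))$. In the Kneser graph of a marked $x$, select all $2$-subsets that contain the point $\sigma_x=(\gamma(\nu),\gamma(x)-\gamma(\nu))$. The two rules agree on identified vertices, and the selected set is independent. Each $\gamma(w)$ is uniform on $\ZZ_3$ and each $\sigma_x$ is uniform on the six points, so every vertex has probability $\frac13$. Both vertices of $\pi_i(x)$ are selected iff $\gamma(\nu)=i$ and $x$ is true.

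(b) Call the independent set $J$ \emph{tight} if it meets every triangle. This fails with probability at most $n^3\eps$. A tight $J$ defines a proper coloring $\gamma$ of $H_\Phi$ with $\gamma(\tau)=\gamma(\nu)+1$. Let $\alpha(x)=1$ iff $\gamma(x)=\gamma(\nu)+1$; then $\alpha$ is a model. If $J$ is not tight, choose $\alpha$ arbitrarily. We write $\approx$ for equality up to $O(n^3\eps)$.

The Kneser graph of a marked $x$ has $15$ triangles, and each of its vertices lies in three. So a tight $J$ contains at least five pairwise intersecting $2$-subsets. These must be the five subsets through one point, a small case of the Erd\H{o}s--Ko--Rado theorem. That point lies in both $(\nu,\gamma(\nu))$ and $(x,\gamma(x))$, so it is $\sigma_x$. Hence $J$ contains exactly $2\alpha(x)$ of the three $2$-subsets of $\ZZ_3\times\{1\}$. Taking expectations gives $\Pr[\alpha(x)=1]\approx\frac12$.

For any variable $x$, let $p_i$ (resp.\ $q_i$) be the probability that $J$ is tight, $\gamma(\nu)=i$, and $x$ is true (resp.\ false). The probabilities of $(\nu,i)$ and $(x,i+1)$ give $p_i+q_i\approx\frac13\approx p_i+q_{i-1}$. So $q_0\approx q_1\approx q_2$ and $p_0\approx p_1\approx p_2$. The overlap of $\pi_i(x)$ is therefore $\approx 3p_i\approx p_0+p_1+p_2\approx\Pr[\alpha(x)=1]$. \qed
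\end{proof}

For a satisfiable CNF formula $\Phi$ with variables $b_1,\dots,b_\ell$, let $\val(\Phi)$ be the minimum of $\sum_j2^{j-1}b_j$ over its models. Krentel~\cite{Kre88} proved that finding the lexicographically largest model of a Boolean formula, or reporting that there is none, is $\FPNP$-complete under metric reductions. It follows that $\val$ is $\FPNP$-hard: complement the variables, convert to CNF with the auxiliary variables as least significant bits, and add one new most significant variable to all clauses.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(a)] Let $\kappa=(1+\val(\Phi))/2^\ell\in(0,1]$. From $\Phi$ one can build in polynomial time a graph $F_0$, with $n$ vertices and an output port, such that the overlap of the port equals $\kappa$ in some $\frac13$-distribution and is at least $\kappa-O(n^3\eps)$ in every $(\frac13-\eps)$-distribution with $0\le\eps\le\frac15$.
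\item[(b)] There is a fixed graph $L$ with disjoint input and output ports such that the pairs of input and output overlaps in its $\frac13$-distributions are exactly the pairs $(p,p/2)$ with $p\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add to $\Phi$ unmarked variables $z_0,\dots,z_\ell$ and, for $1\le j\le\ell$, four marked variables whose integer sum we call $Y_j$. Add the conditions
\[
z_0=1,\qquad Y_j=2+z_{j-1}+b_j-2z_j\quad(1\le j\le\ell).
\]
Each involves at most seven variables and so has a CNF of constant size. Let $F_0$ be the formula graph of the result, with output port $\pi_0(z_\ell)$.

Fix a model $b$ attaining $\val(\Phi)$. Let $p_0=1$ and $p_j=(p_{j-1}+b_j)/2$, so that $p_\ell=\kappa$. Make each $z_j$ true with probability $p_j$, independently. The required value of $Y_j$ lies in $\{0,\dots,4\}$ and has mean $2$. Choose the four marked variables uniformly subject to this sum, so that each is true with probability $\frac12$. Lemma~\ref{lem:formula}(a) gives a $\frac13$-distribution with overlap $\kappa$.

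Conversely, multiply the $j$-th equation by $2^{j-1-\ell}$ and sum over $j$. In every model,
\[
z_\ell+\sum_{j=1}^{\ell}2^{j-1-\ell}(Y_j-2)=2^{-\ell}\Big(1+\sum_{j=1}^{\ell}2^{j-1}b_j\Big)\ge\kappa .
\]
The weights $2^{j-1-\ell}$ sum to less than $1$, so the left side lies in $[-2,3]$ for every assignment. Take expectations for the assignment of Lemma~\ref{lem:formula}(b). Each $Y_j-2$ has mean $O(n^3\eps)$ in absolute value, so $\Pr[z_\ell=1]\ge\kappa-O(n^3\eps)$. The same bound follows for the overlap.

(b) Let $L$ be the formula graph of the single condition $Y=2+z-2z'$, where $Y$ is the sum of four marked variables. Its input port is $\pi_0(z)$ and its output port is $\pi_1(z')$. By Lemma~\ref{lem:formula}(b) with $\eps=0$, the mean of $Y$ is $2$, so the output overlap is half the input overlap. To attain $(p,p/2)$, make $z$ and $z'$ true independently with these probabilities, and choose the marked variables as in (a). \qed
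\end{proof}

\begin{theorem}\label{th:value}
Computing $\eta(G)$ is $\FPNP$-hard under metric reductions, both for triple graphs of maximum degree at most $5$ and for pair graphs.
\end{theorem}

\begin{proof}
Fix either version of the transformation. Given $\Phi$, build $F_0$ and let $N=|V(F_0^*)|$. Let $M=\ell+\lceil4\log_2N\rceil+c_0$, where $c_0$ is a sufficiently large absolute constant. Take copies $F_1,\dots,F_M$ of $L$, and identify the input port of $F_j$ with the output port of $F_{j-1}$. Add to $F_M$ a \emph{final edge} between the two vertices of its output port. Call the whole graph $G$.

At each vertex shared by $F_{j-1}$ and $F_j$, order the edges of $F_{j-1}$ first. The chain of that vertex then splits at a single node. So $G^*$ is the union of $F_0^*,\dots,F_M^*$, where consecutive pieces share exactly two nodes and other pieces are disjoint. The \emph{amplifier} is $Q=F_1^*\cup\dots\cup F_M^*$. Let $u,v$ be the two nodes that it shares with $F_0^*$, and let $f(\eta)$ be the largest overlap of $u,v$ in an $\eta$-distribution of $Q$.

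The reduction asks for $\eta^*=\eta(G^*)$ and then computes $f(\eta^*)$ by linear programming. The variables are the probabilities of the independent sets of each of $F_1^*,\dots,F_M^*$. There are $O(M)$ of them, since the pieces have bounded size. The constraints say that each piece carries an $\eta^*$-distribution and that consecutive pieces give their shared nodes the same overlap. By gluing, this program computes $f(\eta^*)$ exactly. We claim that
\begin{equation}\label{eq:decode}
\kappa-2^{-\ell}<f(\eta^*)\le\kappa .
\end{equation}
This gives $\val(\Phi)=\lceil2^\ell f(\eta^*)\rceil-1$ and proves the theorem. Write $\eta^*=\frac13-\eps$, where $\eps\ge0$.

\smallskip\noindent\emph{Step 1: $\eps\le2^{-M}$.}
By Lemma~\ref{lem:pieces} and gluing, $G$ without its final edge has a $\frac13$-distribution in which the successive ports have overlaps $\kappa,\kappa/2,\dots,\kappa2^{-M}$. Discard one fixed endpoint of the final edge whenever both are present. Every vertex keeps probability at least $(1-2^{-M})/3$. Now thin and apply Lemma~\ref{lem:star}(a).

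\smallskip\noindent\emph{Step 2: $\eps>0$.}
Otherwise $G$ has a $\frac13$-distribution, by Lemma~\ref{lem:star}(b). By Lemma~\ref{lem:pieces}, the last port has overlap at least $\kappa2^{-M}>0$. This contradicts the final edge.

\smallskip\noindent\emph{Step 3: $f(\eta^*)>\kappa-2^{-\ell}$.}
Take an $\eta^*$-distribution of $G^*$. By Step 1, $N^4\eps\le2^{-\ell-c_0}$. We can therefore apply Lemma~\ref{lem:star}(b) to the restriction to $F_0^*$, followed by Lemma~\ref{lem:pieces}(a). They show that the overlap of $u,v$ is at least $\kappa-O(N^4\eps)$, which exceeds $\kappa-2^{-\ell}$ when $c_0$ is large. The restriction to $Q$ shows that $f(\eta^*)$ is at least this overlap.

\smallskip\noindent\emph{Step 4: $f(\eta^*)\le\kappa$.}
By Lemma~\ref{lem:pieces}(b) with $p=0$, gluing, and Lemma~\ref{lem:star}(a), $Q$ has a $\frac13$-distribution in which $u,v$ have overlap $0$. The final edge is respected because the last port also has overlap $0$. Suppose that $f(\eta^*)>\kappa$, and mix this distribution with one that attains $f(\eta^*)$. The overlap varies continuously with the mixing weight, so some proper mixture has overlap exactly $\kappa$. By Step 2, this mixture is an $\eta$-distribution with $\eta^*<\eta<\frac13$. By Lemmas~\ref{lem:pieces}(a) and~\ref{lem:star}(a) and scaling, $F_0^*$ also has an $\eta$-distribution in which $u,v$ have overlap $\kappa$. Gluing the two gives $\eta(G^*)\ge\eta>\eta^*$, a contradiction. This proves~\eqref{eq:decode}. \qed
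\end{proof}

\subsection{Testing the Value}\label{sec:exact}

The preceding reduction decodes $\eta(G^*)$ but cannot predict it, so \EV\ needs a different construction. Call a graph \emph{critical} if it is not $3$-colorable but becomes $3$-colorable whenever one edge is deleted. Burjons et al.~\cite[Theorem~7]{BFH19} proved that recognizing critical graphs is $D^p$-complete.

\begin{theorem}\label{th:exact}
Let $H$ be a graph with $m\ge1$ edges and minimum degree at least $3$. One can build in polynomial time a pair graph $G$, for which we set $\delta=\frac1{6m}$, and a triple graph $G$ of maximum degree $6$, for which we set $\delta=\frac1{84m}$, such that in both cases:
\begin{itemize}
\item $\eta(G)=\frac13$ if $H$ is $3$-colorable;
\item $\eta(G)=\frac13-\delta$ if $H$ is critical;
\item $\eta(G)<\frac13-\delta$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
An \emph{incidence} at $v$ is a pair $a=(v,e)$, where $e$ is an edge of $H$ at $v$. There are $2m$ incidences. Both graphs have a triangle $T_a^0,T_a^1,T_a^2$ for each incidence $a$, and they join $T^i_{(u,e)}$ to $T^i_{(v,e)}$ for each edge $e=uv$ and each $i\in\ZZ_3$.

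An independent set gives $a$ the color $i$ if it contains $T_a^i$, and leaves $a$ \emph{blank} if it misses the triangle. A vertex of $H$ is \emph{settled} if all its incidences have one common color. Adjacent settled vertices have different colors. We write $\eta(G)=\frac13-\eps$ and fix an optimal distribution.

When $H$ is critical we also use the following random choice. Pick an incidence $a=(v,e)$ uniformly. Take a proper $3$-coloring of $H-e$, shift it by a uniformly random element of $\ZZ_3$, and call the result $\gamma$. Both endpoints of $e$ have the same color, because $H$ is not $3$-colorable.

\smallskip\noindent\emph{The pair graph.}
Join $T_a^i$ to $T_b^j$ whenever $i\ne j$ and $a,b$ are at the same vertex. The result is a pair graph: $T^i_{(v,e)}$ has row $v$ and column $(e,i)$, and this column has index $i$. If $H$ is $3$-colorable, a randomly shifted coloring gives a $\frac13$-distribution.

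Let $H$ not be $3$-colorable. The non-blank incidences at a vertex have the same color, so every independent set leaves some incidence blank. The expected number of blank incidences is $6m\eps$, and hence $\eps\ge\delta$. If $\eps=\delta$, every set of positive probability leaves exactly one incidence blank. Each incidence $(v,e)$ is blank with probability $3\eps>0$, and such a set properly colors $H-e$. So $H$ is critical.

Conversely, let $H$ be critical. Make the random choice above, and select $T_b^{\gamma(w)}$ for every incidence $b=(w,e')$ other than $a$. Each vertex has probability $\frac13(1-\frac1{2m})=\frac13-\delta$.

\smallskip\noindent\emph{The triple graph.}
Order the incidences at each vertex cyclically, and let $a^+$ be the successor of $a$. For each $a$ and $i$, add a vertex $R_a^i$, a bead between $R_a^i$ and $T_a^i$ (a \emph{spoke}), and a bead between $R_a^i$ and $R_{a^+}^i$ (a \emph{rim bead}). For $a=(v,e)$, use the coordinates
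\[
T_a^i=\big(e,\ a,\ (e,i)\big),\qquad R_a^i=\big((a,i),\ a,\ (v,i)\big).
\]
The only adjacencies among these points are the prescribed ones between $T$-vertices. For a spoke, choose direction $3$ at $R_a^i$ and direction $1$ at $T_a^i$. For a rim bead, choose direction $2$ at $R_a^i$ and direction $1$ at $R^i_{a^+}$. These lines are distinct and contain one point each, so Lemma~\ref{lem:place} shows that $G$ is a triple graph. Its maximum degree is $6$. If $H$ is $3$-colorable, a randomly shifted coloring and Lemma~\ref{lem:bead}(c) give a $\frac13$-distribution.

Given an independent set, define the \emph{cost} of a vertex $v$ of $H$ by charging $1$ for each blank incidence at $v$, $1$ for each spoke at $v$ whose ends disagree, and $\frac12$ for each rim bead at $v$ whose ends disagree. By Lemma~\ref{lem:bead}(a), the ends of a bead disagree with probability at most $18\eps$. So the expected total cost is at most
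\begin{equation}\label{eq:cost}
2m\,(3\eps+3\cdot18\eps+3\cdot9\eps)=168\,m\eps=2\eps/\delta .
\end{equation}
Say that a color $i$ is \emph{split} at $v$ if some but not all incidences at $v$ have it. Then the beads with superscript $i$ at $v$ are charged at least $1$, since the ends disagree on a spoke or on at least two beads of the rim cycle. So the cost of $v$ is at least the number of blank incidences plus the number of split colors. As $v$ has degree at least $3$, we obtain:
\begin{enumerate}
\item[(i)] A vertex that is not settled has cost at least $2$.
\item[(ii)] If a vertex of cost $2$ has a blank incidence, then all its other incidences have one common color.
\end{enumerate}

Let $H$ not be $3$-colorable. By (i) the total cost is always at least $2$, so $\eps\ge\delta$ by~\eqref{eq:cost}. If $\eps=\delta$, every set of positive probability has total cost exactly $2$. Each incidence $(v,e)$ is blank in one of these sets. In that set all vertices other than $v$ are settled, by (i), and then (ii) gives a proper coloring of $H-e$. So $H$ is critical.

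Conversely, let $H$ be critical and make the random choice above. Each incidence is picked with probability $\frac1{2m}=42\delta$. For every $b=(w,e')$ other than $a$, select $T_b^{\gamma(w)}$ and $R_b^{\gamma(w)}$. At $a=(v,e)$, independently of the shift, select
\begin{itemize}
\item nothing, with probability $\frac3{42}$;
\item $T_a^{\gamma(v)+1}$ and $R_a^{\gamma(v)+1}$, with probability $\frac{12}{42}$;
\item $T_a^{\gamma(v)+1}$ and $R_a^{\gamma(v)}$, with probability $\frac{27}{42}$.
\end{itemize}
The selected set is independent, since the other incidence of $e$ has color $\gamma(v)$. Every $T_b^i$ and every $R_b^i$ has probability $(1-3\delta)/3=\frac13-\delta$.

Fix an incidence $b$ and a color $i$. The vertex $R_b^i$ is selected without $T_b^i$ only in the third case with $a=b$, and this has probability $27\delta/3=9\delta$. It is selected without $R^i_{b^+}$ only in the second case with $a=b$, or in the first two cases with $a=b^+$. This has probability $12\delta/3+15\delta/3=9\delta$. So Lemma~\ref{lem:bead}(c) applies to every bead and gives a $(\frac13-\delta)$-distribution of $G$. \qed
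\end{proof}

\section{Complexity of the Three Measures}\label{sec:all}

Before stating the classification, we treat $\I_{hs}$ and $\I_A$. Both need only short arguments.

\begin{proposition}\label{prop:hs}
For $\I_{hs}$ and any fixed denial constraints, \LV, \UV, \EV\ and \IM\ are in $coNP$, $NP$, $D^p$ and $\FPlog$, respectively. The first two are complete under every non-simplifiable set of FDs. All four are complete under $\{\varnothing\to E,\ AB\to C,\ AC\to B,\ BC\to A\}$ over $R(A,B,C,E)$.
\end{proposition}

\begin{proof}
The value is $\infty$ iff some tuple is contradictory, and otherwise it is an integer less than $|D|$. A cover by consistent subsets can be guessed and checked. This gives the upper bounds. Lemma~\ref{lem:star}(c) and Proposition~\ref{prop:embed} reduce $3$-colorability to $\I_{hs}(D)\le2$, and its complement to $\I_{hs}(D)\ge3$.

For the last claim, recall that $3$-colorability is $NP$-complete for planar graphs of maximum degree $4$~\cite{GJS76}, and that these are $4$-colorable by Brooks' theorem. Given such graphs $H_1,\dots,H_k$, each with an edge, store the triples of $H_j^*$ with $E=j$. Any two tuples with different $E$-values conflict, so the chromatic numbers add. By Lemma~\ref{lem:star}(c), $\I_{hs}(D)=3k-1+h$, where $h$ is the number of $j$ for which $H_j$ is not $3$-colorable.

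For a list $H,H,H'$, the value is $9$ iff $H$ is $3$-colorable and $H'$ is not. So \EV\ is $D^p$-hard. Computing the clique number of an $n$-vertex graph $G$ is $\FPlog$-complete~\cite{Kre88}, and it amounts to counting the true statements among the $NP$ statements $\omega(G)\ge j$ for $1\le j\le n$. So \IM\ is $\FPlog$-hard. \qed
\end{proof}

\begin{proposition}\label{prop:A}
For $\I_A$ and any fixed denial constraints, \LV\ and \UV\ are in $PP$, and \EV\ is in $C_=P$. All three are complete under one fixed set of binary denial constraints.
\end{proposition}

\begin{proof}
Maximal consistency can be checked in polynomial time, and $PP$ is closed under complement. This gives the upper bounds.

For hardness we use the familiar graph of literals and clauses. Take a 3-CNF formula with $n$ variables and $s$ models, whose $j$-th clause is not a tautology and has $n_j$ distinct variables. Store one tuple for each of the $2n$ literals, giving its variable and sign. In a second relation store one tuple for each clause, giving its number and its three literals. The constraints forbid two complementary literals, two different clauses, and a clause together with one of its literals. No tuple is contradictory.

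A maximal consistent subset that contains the $j$-th clause consists of that clause and a total assignment falsifying it. One that contains no clause is a total assignment in conflict with every clause tuple, that is, a model. Conversely, all these sets are maximal consistent. So $\I_A(D)=s+\sum_j2^{n-n_j}-1$. Given $k$, deciding $s\ge k$ and deciding $s\le k$ are $PP$-complete, and deciding $s=k$ is $C_=P$-complete, since every $\#P$ function reduces parsimoniously to counting the models of a 3-CNF formula. \qed
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|l|c||c|c|c|c|}
\hline
Constraints & Measure & \LV & \UV & \EV & \IM\\
\hline\hline
Every simplifiable FD set & $\I_\eta$, $\I_{hs}$ & $P$ & $P$ & $P$ & $FP$\\
\hline
Every other FD set & $\I_\eta$ & $coNP$-c & $NP$-c & $D^p$-c & $\FPNP$-c\\
 & $\I_{hs}$ & $coNP$-c & $NP$-c & $D^p$ & $\FPlog$\\
\hline
Denial constraints & $\I_\eta$ & $coNP$-c$^\dagger$ & $NP$-c$^\dagger$ & $D^p$-c & $\FPNP$-c\\
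 & $\I_{hs}$ & $coNP$-c & $NP$-c & $D^p$-c & $\FPlog$-c\\
 & $\I_A$ & $PP$-c & $PP$-c & $C_=P$-c & $\#P$-c$^\dagger$\\
\hline
\end{tabular}
\vspace*{2mm}
\caption{Data complexity of the four problems. The suffix ``-c'' means complete; other entries state membership. In the last three rows, membership holds for every fixed set of denial constraints and hardness for some fixed set. ($^\dagger$: already in~\cite{PG19}; the $\#P$-hardness, under Turing reductions, is from~\cite{LK17}.)}
\label{tab:summary}
\end{table}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix a set of FDs over infinite attribute domains. If it is simplifiable, then $\I_\eta$ is computable in polynomial time. Otherwise, for $\I_\eta$, \LV\ is $coNP$-complete, \UV\ is $NP$-complete, \EV\ is $D^p$-complete, and \IM\ is $\FPNP$-complete under metric reductions. The other entries of Table~\ref{tab:summary} hold as well.
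\end{theorem}

\begin{proof}
The first row is Proposition~\ref{prop:easy}, and the upper bounds for $\I_\eta$ were recalled in Section~\ref{sec:review}. Let the FDs be non-simplifiable. By Proposition~\ref{prop:embed} and~\eqref{eq:graph}, Theorems~\ref{th:value} and~\ref{th:exact} carry over to $\I_\eta$. The first of them gives the hardness of \IM.

To apply the second, we need minimum degree at least $3$. Vertices of degree at most $2$ can be deleted without affecting $3$-colorability. Isolated vertices do not affect criticality, and a graph with a vertex of degree $1$ or $2$ is not critical. Any instance that these remarks already decide can be replaced by $K_{3,3}$. For the database $D$ obtained from $H$, we have $\I_\eta(D)\le\frac23$ iff $H$ is $3$-colorable, $\I_\eta(D)\ge\frac23+\delta$ iff it is not, and $\I_\eta(D)=\frac23+\delta$ iff $H$ is critical. This gives the hardness of \UV, \LV\ and \EV.

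FDs are denial constraints, so the fourth row follows. The remaining new entries are Propositions~\ref{prop:hs} and~\ref{prop:A}. \qed
\end{proof}

Knight's measure $I_\eta(K)$ of a propositional knowledge base $K$ is $1-\eta$, for the largest $\eta$ such that some random interpretation satisfies each formula of $K$ with probability at least $\eta$.

\begin{corollary}\label{cor:graphs}
Computing $\chi_f(G)$ is $\FPNP$-complete under metric reductions, even for graphs of maximum degree $5$. Given $G$ and $q$, deciding whether $\chi_f(G)=q$ is $D^p$-complete, even for graphs of maximum degree $6$. Computing $I_\eta(K)$ and testing its exact value are also $\FPNP$-complete and $D^p$-complete.
\end{corollary}

\begin{proof}
Membership follows as in Section~\ref{sec:review}, with independent sets or interpretations in place of consistent subsets. Hardness for graphs follows from Theorems~\ref{th:value} and~\ref{th:exact}. Given $G$, let $K$ contain the formula $a_v\wedge\bigwedge_{uv\in E(G)}\neg a_u$ for each vertex $v$. The sets of formulas satisfied by interpretations correspond exactly to the independent sets of $G$. So $I_\eta(K)=1-\eta(G)$. \qed
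\end{proof}

\section{Conclusions and Future Work}

Under a fixed set of FDs, the probabilistic measure behaves in one of two ways. If the set is simplifiable, the measure depends only on the size of a largest set of pairwise conflicting tuples, and it can be computed in polynomial time. Otherwise, each of the four problems is already as hard as it can be under any fixed denial constraints. Together with the results for $\I_{hs}$ and $\I_A$, this gives a completeness result for every entry of the complexity table of~\cite{PG19} that is not listed there as polynomial.

Some questions remain open. For $\I_{hs}$, we proved the completeness of \EV\ and \IM\ for one set of FDs, and we do not know whether it holds for every non-simplifiable set. The set $\{AB\to C,\ AC\to B,\ BC\to A\}$ over $R(A,B,C)$ is a natural first case. Our lower bounds for $\I_A$ likewise concern one set of constraints. Finally, it would be interesting to extend the dichotomy for $\I_\eta$ from FDs to wider classes of denial constraints.

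\begin{thebibliography}{99}

\bibitem{Ber19}
L.~Bertossi. Repair-based degrees of database inconsistency: Computation and complexity. arXiv:1809.10286, 2018.

\bibitem{BFH19}
E.~Burjons, F.~Frei, E.~Hemaspaandra, D.~Komm, and D.~Wehner. Finding optimal solutions with neighborly help. In \emph{Proc. MFCS}, 2019. arXiv:1906.10078.

\bibitem{Fis95}
D.~C. Fisher. Fractional colorings with large denominators. \emph{J. Graph Theory}, 20(4):403--409, 1995.

\bibitem{GJS76}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theor. Comput. Sci.}, 1(3):237--267, 1976.

\bibitem{GLS81}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1(2):169--197, 1981.

\bibitem{Kim12}
B.~Kimelfeld. A dichotomy in the complexity of deletion propagation with functional dependencies. In \emph{Proc. PODS}, 2012.

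\bibitem{Kni02}
K.~Knight. Measuring inconsistency. \emph{J. Philos. Logic}, 31(1):77--98, 2002.

\bibitem{Kre88}
M.~W. Krentel. The complexity of optimization problems. \emph{J. Comput. Syst. Sci.}, 36(3):490--509, 1988.

\bibitem{LK17}
E.~Livshits and B.~Kimelfeld. Counting and enumerating (preferred) database repairs. In \emph{Proc. PODS}, 2017.

\bibitem{LKR20}
E.~Livshits, B.~Kimelfeld, and S.~Roy. Computing optimal repairs for functional dependencies. \emph{ACM Trans. Database Syst.}, 45(1), 2020. arXiv:1712.07705.

\bibitem{LKT21}
E.~Livshits, R.~Kochirgan, S.~Tsur, I.~F. Ilyas, B.~Kimelfeld, and S.~Roy. Properties of inconsistency measures for databases. In \emph{Proc. SIGMOD}, 2021. arXiv:1904.06492.

\bibitem{PG19}
F.~Parisi and J.~Grant. Inconsistency measures for relational databases. arXiv:1904.03403, 2019.

\bibitem{PG23}
F.~Parisi and J.~Grant. On measuring inconsistency in definite and indefinite databases with denial constraints. \emph{Artif. Intell.}, 318, 2023.

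\bibitem{TW19}
M.~Thimm and J.~P. Wallner. On the complexity of inconsistency measurement. \emph{Artif. Intell.}, 275:411--456, 2019.

\bibitem{XZ26}
X.~Xu and X.~Zhu. Bounds on the maximum denominator of fractional chromatic numbers. arXiv:2610.41771, 2026.

\end{thebibliography}

\end{document}
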